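# Where's the Order? A Short Proof of the Characterisation of Elementary Conditioning Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an agent receives reports from several sources of unknown expertise, and after each sequence of reports announces what it knows and what it believes. When can its beliefs be explained by one fixed plausibility order? Singleton and Booth answered this in a framework with finitely many sources, cases and propositional variables: among operators satisfying their basic postulates, four further postulates characterise the elementary conditioning operators. We give a short, self-contained proof. Following the revealed preference method, we read a directed graph on worlds off the operator and rank each world by its number of ancestors. The proof needs no normal forms, no auxiliary sequences for pairs of worlds and no order extension. It also shows that, given the basic postulates, *Inclusion-vacuity* and *Acyc* alone suffice. Two small examples show that neither can be dropped in general.

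## 1 Introduction

A garage keeps a log of what its mechanics say about the cars in its care. A few entries come from a diagnostic machine which is never wrong. The rest come from people who understand some faults better than others. Each log rules out certain states of affairs, and the manager believes that some of the remaining ones are the most plausible. If we could see her verdict on every possible log, could we tell whether she is consulting a single plausibility order?

Singleton and Booth (2022) formalise this kind of multi-source belief change, and call a policy governed by one fixed order a *conditioning operator*. Their central representation result (their Theorem 2) characterises the *elementary* conditioning operators among those satisfying a list of basic postulates.

The hard direction is to construct the order. Their proof compares two worlds by giving the operator a specially built input, which lists, up to equivalence, all reports compatible with both. Arbitrary inputs must then be put in normal form and related to these special ones. Finally, the resulting preorder must be extended to a total one. The construction passes through five intermediate claims.

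We observe that the special inputs are unnecessary, because the postulates apply directly to any inputs which witness a comparison. Draw an arrow from $V$ to $W$ if some input leaves $V$ most plausible and $W$ possible, as in the revealed preference theory of Richter (1966). Counting the ancestors of each world already gives the required order.

**Contribution.** We prove the characterisation in full, from the definitions. The order is given by an explicit formula, and is verified with one application of *Acyc* and two of *Inclusion-vacuity*. The argument also covers the more general version in the appendix of Singleton and Booth, and removes *Equivalence* from its hypotheses and *Duplicate-removal* from its characterising postulates. Separately, we show that under the basic postulates neither of *Inclusion-vacuity* and *Acyc* implies the other in general.

**Paper outline.** Sections 2 and 3 recall the framework and the basic postulates. Section 4 states the results and explains the construction. Section 5 compares it with earlier work, and Section 6 concludes. All proofs are in the appendix.

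## 2 The Framework

The definitions and postulates used in this paper are those of Singleton and Booth (2022). Fix finite sets $\mathcal S$ of *sources*, $\mathcal C$ of *cases* and $\mathcal P$ of propositional variables. One source, $\ast\in\mathcal S$, is completely reliable.

**Syntax.** Let $\mathcal L_0$ be the propositional language over $\mathcal P$. The language $\mathcal L$ consists of the Boolean combinations of formulas $\varphi$, $E_i(\varphi)$ and $S_i(\varphi)$, where $\varphi\in\mathcal L_0$ and $i\in\mathcal S$. The last two say that $i$ has expertise on $\varphi$ and that $\varphi$ is sound for $i$.

**Semantics.** Let $\mathcal V$ be the set of valuations, and $\operatorname{mod}_0(\varphi)$ the set of those satisfying $\varphi$. A *world* $W$ specifies a valuation $v_c$ for each case and a partition $\Pi_i$ of $\mathcal V$ for each source, with $\Pi_\ast$ the partition into singletons. The set $\mathcal W$ of worlds is finite. Writing $\Pi_i[\varphi]$ for the union of the cells of $\Pi_i$ which meet $\operatorname{mod}_0(\varphi)$, put

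$$
\begin{aligned}
W,c\models\varphi &\iff v_c\in\operatorname{mod}_0(\varphi),\\
W,c\models E_i(\varphi) &\iff \Pi_i[\varphi]=\operatorname{mod}_0(\varphi),\\
W,c\models S_i(\varphi) &\iff v_c\in\Pi_i[\varphi].
\end{aligned}
$$

Boolean connectives are classical. Note that $S_\ast(\varphi)$ is equivalent to $\varphi$.

**Case-indexed collections.** A *collection* is a family $G=\{G_c\}_{c\in\mathcal C}$ of subsets of $\mathcal L$. Case-wise inclusion and union are written $\sqsubseteq$ and $\sqcup$. The set $\operatorname{mod}(G)$ contains the worlds $W$ such that $W,c\models\Phi$ for all $c$ and all $\Phi\in G_c$. We call $G$ *consistent* if this set is non-empty. Sets of the form $\operatorname{mod}(G)$ are *elementary*.

For $U\subseteq\mathcal W$, let $\operatorname{Th}(U)$ be the collection whose $c$-component contains the formulas true at $c$ in all worlds of $U$. Put $\operatorname{Cn}(G)=\operatorname{Th}(\operatorname{mod}(G))$, and call $G$ *closed* if $G=\operatorname{Cn}(G)$. Three facts follow at once.

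- **(F1)** $\operatorname{mod}(G\sqcup D)=\operatorname{mod}(G)\cap\operatorname{mod}(D)$. In particular, $G\sqsubseteq D$ implies $\operatorname{mod}(D)\subseteq\operatorname{mod}(G)$.
- **(F2)** $\operatorname{mod}(\operatorname{Cn}(G))=\operatorname{mod}(G)$, since $G\sqsubseteq\operatorname{Cn}(G)$ and every model of $G$ satisfies $\operatorname{Cn}(G)$. Hence $\operatorname{Cn}(G)$ is closed.
- **(F3)** Closed collections with the same models are equal, since each is the theory of its models.

## 3 The Problem

A *report* is a triple $\langle i,c,\varphi\rangle\in\mathcal S\times\mathcal C\times\mathcal L_0$ with $\varphi$ satisfiable. An *operator* maps each finite sequence $\sigma$ of reports to a belief collection $B^\sigma$ and a knowledge collection $K^\sigma$. We write $\sigma\cdot\rho$ for concatenation and $\emptyset$ for the empty sequence.

### 3.1 Basic Postulates

Let $G^\sigma_{\mathsf{snd}}$ have $c$-component $\{S_i(\varphi)\mid\langle i,c,\varphi\rangle\in\sigma\}$. Call $\sigma$ *$\ast$-consistent* if, in each case, the formulas reported by $\ast$ are jointly satisfiable. There are eight *basic postulates*.

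- **Closure.** $B^\sigma$ and $K^\sigma$ are closed.
- **Containment.** $K^\sigma\sqsubseteq B^\sigma$.
- **Consistency.** $B^\sigma$ and $K^\sigma$ are consistent for $\ast$-consistent $\sigma$.
- **Soundness.** $G^\sigma_{\mathsf{snd}}\sqsubseteq K^\sigma$.
- **K-bound.** $K^\sigma\sqsubseteq\operatorname{Cn}(G^\sigma_{\mathsf{snd}}\sqcup K^\emptyset)$.
- **Prior-Extension.** $K^\emptyset\sqsubseteq K^\sigma$.
- **Rearrangement.** Permuting $\sigma$ changes neither $B^\sigma$ nor $K^\sigma$.
- **Equivalence.** If $\varphi\equiv\psi$, the inputs $\sigma\cdot\langle i,c,\varphi\rangle$ and $\sigma\cdot\langle i,c,\psi\rangle$ have the same output.

We also need a postulate saying that knowledge accumulates.

- **K-conjunction.** $K^{\sigma\cdot\rho}=\operatorname{Cn}(K^\sigma\sqcup K^\rho)$.

### 3.2 Possible and Most Plausible Worlds

For any operator, write

$$
\mathcal X_\sigma=\operatorname{mod}(K^\sigma),\qquad \mathcal Y_\sigma=\operatorname{mod}(B^\sigma).
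$$

These are the *possible* and the *most plausible* worlds after $\sigma$. By (F1), *Containment* gives $\mathcal Y_\sigma\subseteq\mathcal X_\sigma$, and $K^\sigma\sqcup B^\rho$ is consistent exactly when $\mathcal X_\sigma\cap\mathcal Y_\rho\neq\emptyset$. We use both facts without comment.

## 4 Conditioning Operators

For a total preorder $\le$ on $\mathcal W$, let $\min_\le U$ be the set of $V\in U$ such that $V\le W$ for all $W\in U$.

**Definition 1.** An operator is an *elementary conditioning operator* if there are a total preorder $\le$ on $\mathcal W$ and sets $U_\sigma\subseteq\mathcal W$ such that, for every $\sigma$, both $U_\sigma$ and $\min_\le U_\sigma$ are elementary, $K^\sigma=\operatorname{Th}(U_\sigma)$ and $B^\sigma=\operatorname{Th}(\min_\le U_\sigma)$.

The characterisation involves four more postulates.

- **Duplicate-removal.** The inputs $\sigma\cdot\langle i,c,\varphi\rangle$ and $\sigma\cdot\langle i,c,\varphi\rangle\cdot\langle i,c,\varphi\rangle$ have the same output.
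- **Conditional-consistency.** $B^\sigma$ is consistent whenever $K^\sigma$ is.
- **Inclusion-vacuity.** $B^{\sigma\cdot\rho}\sqsubseteq\operatorname{Cn}(B^\sigma\sqcup K^\rho)$, and the two sides are equal when $B^\sigma\sqcup K^\rho$ is consistent.
- **Acyc.** If $K^{\sigma_j}\sqcup B^{\sigma_{j+1}}$ (for $0\le j<n$) and $K^{\sigma_n}\sqcup B^{\sigma_0}$ are all consistent, then so is $K^{\sigma_0}\sqcup B^{\sigma_n}$.

### 4.1 The Characterisation

**Theorem 1.** *For an operator satisfying the basic postulates, the following are equivalent.*

1. *It is an elementary conditioning operator.*
2. *It satisfies Duplicate-removal, Conditional-consistency, Inclusion-vacuity and Acyc.*
3. *It satisfies Inclusion-vacuity and Acyc.*

The equivalence of the first two items is Theorem 2 of Singleton and Booth. As they do, we derive it from a statement with weaker hypotheses.

**Theorem 2.** *An operator satisfying Closure, Containment and K-conjunction is an elementary conditioning operator if and only if it satisfies Rearrangement, Conditional-consistency, Inclusion-vacuity and Acyc. In that case it also satisfies Duplicate-removal.*

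This includes the general version in their appendix, which also assumes *Equivalence* and uses *Duplicate-removal* to construct the order.

Our order is defined as follows. Put

$$
V\to W \iff V\in\mathcal Y_\sigma\text{ and }W\in\mathcal X_\sigma\text{ for some }\sigma.
$$

Let $A(W)$ be the set of *ancestors* of $W$, that is, the worlds from which $W$ is reached by zero or more arrows. Then set

$$
V\le W\iff |A(V)|\le|A(W)|. \tag{1}
$$

This is a total preorder for any operator. The only thing that could go wrong is a tie between a most plausible world and a merely possible one. Such a tie forces a cycle of arrows, and the postulates say that the second world is then most plausible too.

### 4.2 Independence

The list in item 3 of Theorem 1 cannot be shortened in general. This observation plays no part in the proofs of the theorems.

**Proposition 1.** *Let $\mathcal P=\{p\}$.*

1. *With $\mathcal S=\{\ast\}$ and three cases, some operator satisfies the basic postulates and Inclusion-vacuity, but not Acyc.*
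2. *With $\mathcal S=\{\ast,i\}$ and one case, some operator satisfies the basic postulates and Acyc, but not Inclusion-vacuity.*

## 5 Related Work

**Representation results in belief change.** The closest work is the original proof of Singleton and Booth (2022), which is the only proof of their theorem known to us.[^1] It adapts the approach of Delgrande, Peppas and Woltran (2018), whose *Acyc* postulate descends from the *Loop* rule of Kraus, Lehmann and Magidor (1990). Falakh, Rudolph and Sauerwald (2021) treat arbitrary Tarskian logics, and obtain total preorders using an extension lemma of Hansson (1968).

Our translation into sets of worlds and our "only if" direction are condensed forms of Singleton and Booth's arguments. We also keep their idea of applying *Inclusion-vacuity* to a concatenation in both orders. They apply it to two of their special sequences, and must then transfer the conclusion to the input of interest. We apply it to that input itself. The two constructions compare as follows.

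| Step | Original proof | Present proof |
|---|---|---|
| Put inputs in a duplicate-free normal form | Required | Not needed |
| Build a sequence for each pair of worlds and decompose it | Claims 1 and 2 | Not needed |
| Most plausible worlds precede possible ones | Claim 3 | True by definition |
| Minimal worlds are most plausible | Claim 4, through the special sequences | Directly, by (5) below |
| Make the order total | Order extension and Claim 5 | Built into (1) |

**Rational choice.** The relation $\to$ is direct revealed preference, with $\mathcal X_\sigma$ as the menu and $\mathcal Y_\sigma$ as the choice. Rationalising choices through its transitive closure is due to Richter (1966); see also Hansson (1968). Bonanno (2009) connects such rationalisations with AGM revision. Ranking the elements of a finite preorder by counting predecessors is likewise standard. We claim none of these devices as new. Our point is that the postulates yield Richter's congruence condition (a possible world which is an ancestor of a most plausible one is itself most plausible) in a few lines, so that the special sequences can be discarded. No theorem of choice theory is invoked.

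**Cube orientations.** The example for Proposition 1(1) is a logical rendering of a cyclic unique sink orientation of the 3-cube. Such orientations go back to Stickney and Watson (1978).

[^1]: Singleton's thesis (2022) also studies trust and expertise. We have not consulted its full text.

## 6 Conclusion

**Summary.** In the finite framework of Singleton and Booth, and given the basic postulates, *Inclusion-vacuity* and *Acyc* characterise the elementary conditioning operators. A suitable order is obtained by counting ancestors in the revealed preference graph.

**Future work.** The count relies on $\mathcal W$ being finite, and we have not considered infinite languages. Nor have we addressed the problem, raised by Singleton and Booth, of characterising their score-based operators.

## A Proofs

### A.1 Proof of Theorem 2

We begin by restating the relevant conditions in terms of worlds.

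**Lemma 1.** *Assume Closure and Containment.*

1. *The operator is an elementary conditioning operator iff some total preorder has $\mathcal Y_\sigma=\min_\le\mathcal X_\sigma$ for all $\sigma$.*
2. *K-conjunction holds iff, for all $\sigma,\rho$,*
$$\mathcal X_{\sigma\cdot\rho}=\mathcal X_\sigma\cap\mathcal X_\rho. \tag{2}$$
3. *Inclusion-vacuity holds iff, for all $\sigma,\rho$,*
$$\mathcal Y_\sigma\cap\mathcal X_\rho\ne\emptyset\implies\mathcal Y_{\sigma\cdot\rho}=\mathcal Y_\sigma\cap\mathcal X_\rho. \tag{3}$$

*Proof.* By (F2), every elementary set $U$ has $\operatorname{mod}(\operatorname{Th}(U))=U$. So Definition 1 forces $U_\sigma=\mathcal X_\sigma$ and $\min_\le U_\sigma=\mathcal Y_\sigma$. Conversely, $\mathcal X_\sigma$ and $\mathcal Y_\sigma$ are elementary, and by *Closure* their theories are $K^\sigma$ and $B^\sigma$. This proves part 1.

The equalities in *K-conjunction* and *Inclusion-vacuity* are between closed collections. By (F1)–(F3) they are equivalent to the equalities in (2) and (3). When $B^\sigma\sqcup K^\rho$ is inconsistent, its consequences include every formula in every case, so the inclusion in *Inclusion-vacuity* is automatic. ∎

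*Proof of Theorem 2.*

**"if":** Let $\le$ be the total preorder (1). We show that $\mathcal Y_\sigma=\min_\le\mathcal X_\sigma$ for every $\sigma$.

If $V\in\mathcal Y_\sigma$ and $W\in\mathcal X_\sigma$, then $V\to W$, so $A(V)\subseteq A(W)$. Hence $\mathcal Y_\sigma\subseteq\min_\le\mathcal X_\sigma$.

Now let $W\in\min_\le\mathcal X_\sigma$. By *Conditional-consistency* there is some $V\in\mathcal Y_\sigma$. We have $A(V)\subseteq A(W)$ as above, and $|A(W)|\le|A(V)|$ by minimality. These finite sets are therefore equal, so $W\in A(V)$ and there is a path

$$
W=W_0\to W_1\to\dots\to W_n=V.
$$

For $j<n$ let $\sigma_j$ witness the arrow $W_j\to W_{j+1}$, and put $\sigma_n=\sigma$. Then

$$
W_{j+1}\in\mathcal X_{\sigma_j}\cap\mathcal Y_{\sigma_{j+1}}\quad(0\le j<n),\qquad W_0\in\mathcal X_{\sigma_n}\cap\mathcal Y_{\sigma_0}. \tag{4}
$$

By *Acyc*, $\mathcal Y_\sigma\cap\mathcal X_{\sigma_0}\neq\emptyset$. Also $\mathcal Y_{\sigma_0}\cap\mathcal X_\sigma$ contains $W$. So (3) applies in both orders, and with *Rearrangement* it gives

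$$
W\in\mathcal Y_{\sigma_0}\cap\mathcal X_\sigma=\mathcal Y_{\sigma_0\cdot\sigma}=\mathcal Y_{\sigma\cdot\sigma_0}=\mathcal Y_\sigma\cap\mathcal X_{\sigma_0}. \tag{5}
$$

Thus $W\in\mathcal Y_\sigma$.

**"only if":** Let $\le$ be a total preorder with $\mathcal Y_\sigma=\min_\le\mathcal X_\sigma$ for all $\sigma$. Then

$$
V\in\mathcal Y_\sigma\implies\mathcal Y_\sigma=\{W\in\mathcal X_\sigma\mid W\le V\}. \tag{6}
$$

- *Rearrangement and Duplicate-removal.* By (2), $\mathcal X_\sigma$ depends only on the set of reports occurring in $\sigma$. Hence so does $\mathcal Y_\sigma$, and by (F3) so does the output.
- *Conditional-consistency.* A non-empty finite set has a minimal element.
- *Inclusion-vacuity.* Let $V\in\mathcal Y_\sigma\cap\mathcal X_\rho$. By (2), $V\in\mathcal X_{\sigma\cdot\rho}\subseteq\mathcal X_\sigma$, so $V\in\mathcal Y_{\sigma\cdot\rho}$. Using (6) twice,
$$\mathcal Y_{\sigma\cdot\rho}=\{W\in\mathcal X_\sigma\cap\mathcal X_\rho\mid W\le V\}=\mathcal Y_\sigma\cap\mathcal X_\rho.$$
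- *Acyc.* Its hypothesis provides worlds as in (4), and these satisfy $W_0\le W_1\le\dots\le W_n$. Since $W_n\in\mathcal Y_{\sigma_n}$ and $W_0\in\mathcal X_{\sigma_n}$, (6) gives $W_0\in\mathcal Y_{\sigma_n}$. Also $W_0\in\mathcal Y_{\sigma_0}\subseteq\mathcal X_{\sigma_0}$, so $K^{\sigma_0}\sqcup B^{\sigma_n}$ is consistent. ∎

### A.2 Proof of Theorem 1

*Proof.* By Theorem 2, it is enough to derive *K-conjunction* and *Conditional-consistency* from the basic postulates. (Singleton and Booth note both implications.)

*Soundness* and *Prior-Extension* give the left-to-right inclusion in

$$
\mathcal X_\sigma=\operatorname{mod}(G^\sigma_{\mathsf{snd}})\cap\mathcal X_\emptyset,
$$

and *K-bound* gives the other. Since $G^{\sigma\cdot\rho}_{\mathsf{snd}}=G^\sigma_{\mathsf{snd}}\sqcup G^\rho_{\mathsf{snd}}$, we obtain (2), and hence *K-conjunction*.

If $\mathcal X_\sigma$ contains a world, then by *Soundness* its valuation at each case satisfies everything that $\ast$ reports for that case. So $\sigma$ is $\ast$-consistent, and $B^\sigma$ is consistent by *Consistency*. ∎

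### A.3 Proof of Proposition 1

*Proof.* In both parts take $K^\sigma=\operatorname{Cn}(G^\sigma_{\mathsf{snd}})$. Then *Soundness*, *K-bound*, *Prior-Extension* and (2) hold. In both parts $B^\sigma$ will be closed, will satisfy $\mathcal Y_\sigma\subseteq\mathcal X_\sigma$, and will depend only on $\mathcal X_\sigma$ and on whether $\sigma$ is empty. This gives all the other basic postulates except *Consistency*, which we check separately.

**Part 1.** Call the cases $c_0,c_1,c_2$, and identify a world with the word in $\{0,1\}^3$ listing the values of $p$. For $\ast$-consistent $\sigma$, the set $\mathcal X_\sigma$ is a *face*: a non-empty set obtained by fixing zero or more coordinates. For other $\sigma$ it is empty.

We select a world $s(F)$ from each face $F$. If $000\in F$, let $s(F)=000$. Otherwise $p$ is true throughout $F$ at some case, and $s(F)$ is the first member of $F$ in the list for that case:

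$$
\begin{aligned}
c_0&:\ 101,\ 100,\ 110,\ 111;\\
c_1&:\ 110,\ 010,\ 011,\ 111;\\
c_2&:\ 011,\ 001,\ 101,\ 111.
\end{aligned}
$$

Any two lists share just $111$ and one other word, and both put $111$ last, so $s$ is well defined. Moreover, if $F'\subseteq F$ are faces and $s(F)\in F'$, then $s(F')=s(F)$. Indeed, either both selections are $000$, or both can be read from the same list.

If $\mathcal X_\sigma$ is empty, put $B^\sigma=K^\sigma$. Otherwise let $B^\sigma$ be the closure of the collection of literals describing $s(\mathcal X_\sigma)$, so that $\mathcal Y_\sigma=\{s(\mathcal X_\sigma)\}$. *Consistency* is clear, and (3) follows from (2) and the property of $s$ just noted.

For $\sigma_j=(\langle\ast,c_j,p\rangle)$, with $j=0,1,2$, the selected worlds are $101$, $110$ and $011$ respectively. Thus

$$
110\in\mathcal X_{\sigma_0}\cap\mathcal Y_{\sigma_1},\qquad
011\in\mathcal X_{\sigma_1}\cap\mathcal Y_{\sigma_2},\qquad
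101\in\mathcal X_{\sigma_2}\cap\mathcal Y_{\sigma_0},
$$

but $\mathcal X_{\sigma_0}\cap\mathcal Y_{\sigma_2}=\emptyset$. So *Acyc* fails.

**Part 2.** Let $c$ be the only case. Call a world *coarse* if $\Pi_i=\{\mathcal V\}$. As there are only two valuations, the coarse worlds are exactly the models of the collection $D$ with $D_c=\{\neg E_i(p)\}$. Put $B^\emptyset=K^\emptyset$, and $B^\sigma=\operatorname{Cn}(K^\sigma\sqcup D)$ for $\sigma\ne\emptyset$.

Every report from $i$ is sound in a coarse world. So a coarse world whose valuation satisfies the reports of $\ast$ in $\sigma$ belongs to $\mathcal Y_\sigma$, which gives *Consistency*.

For *Acyc*, its hypothesis supplies a world in $\mathcal X_{\sigma_n}\cap\mathcal Y_{\sigma_0}$. The valuation of this world satisfies the reports of $\ast$ in both sequences. The coarse world with the same valuation therefore lies in $\mathcal X_{\sigma_0}\cap\mathcal Y_{\sigma_n}$.

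Finally, take $\rho=(\langle\ast,c,p\rangle)$. Then $\mathcal Y_\emptyset\cap\mathcal X_\rho=\mathcal X_\rho$ contains a world which is not coarse, whereas $\mathcal Y_{\emptyset\cdot\rho}$ does not. So (3) fails, and with it *Inclusion-vacuity*. ∎
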